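# Generic identification and minimax estimation of linear varying coefficient models when the covariates are rarely or never observed

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies linear varying coefficient models whose covariates are missing for most or all units and whose records may contain outliers. The index, the covariates and the error are mutually independent, with unknown distributions. Suppose that the cumulants of the $k$ covariates satisfy a generic condition, which excludes normality, and that the coefficient functions satisfy no polynomial equation. Then, among models with at most $k$ covariates, the response and the index alone determine the coefficient functions up to one constant matrix. In particular, the covariance function of such a rank $k$ process is determined by one noisy observation per subject.

Under further rank conditions, with $k$ known and bounded variables (finite moments suffice without outliers), the local minimax rate for coefficients of smoothness $s$ is
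$$n^{-s/(2s+1)}+\varepsilon^{s/(s+1)}+(np)^{-1/2}+\eta .$$
Here $p\ge1/n$ is the order of the probability of observing the covariates, and $\varepsilon\le\eta$ are the contamination levels of the response–index pairs and of the complete records. Estimators that discard the responses of incomplete records cannot improve on $(np)^{-s/(2s+1)}+\eta^{s/(s+1)}$. When $\varepsilon=0$, and under bandwidth conditions, a one-step estimator is asymptotically normal with a variance that does not involve the selection probability.

**Keywords** Cumulants · Missing covariates · Outliers · Sparse functional data · Wald statistic

**Mathematics Subject Classification** 62G05 · 62G20 · 62G35

## 1 Introduction

This paper asks how much accuracy has to be lost in a varying coefficient model when covariates are missing or outlying. Bravo (2019) combines robust local linear estimation with inverse probability weighting (IPW), and finds that missing observations enter the asymptotic variance through the reciprocal of the selection probability. Augmented weighting (Robins et al. 1994) recovers some information from incomplete records, but it too relies on a selection probability bounded away from zero. If the covariates are recorded with a small probability $p$, a local fit to the complete records behaves as if the sample size were $np$. If $p=0$, it cannot be computed.

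This paper shows that the loss is generically avoidable in the linear model when the index, the covariates and the error are independent. The conditional cumulants of the response are then unknown polynomials evaluated at the unknown coefficient vector. As the index moves, they trace a curve on an algebraic variety. Under explicit conditions the curve determines the variety, and the variety determines the coefficients up to a constant matrix. Covariates are needed only to estimate this matrix, which is a parametric problem.

The closest earlier work is on tomography with unknown view angles. Goncharov (1988), Basu and Bresler (2000) and Lamberg and Ylinen (2007) recover the angles of planar projections from the fact that their moments are homogeneous polynomials in the direction; see also Panaretos (2009). That idea is borrowed here. The present problem has arbitrary dimension, directions of unknown length and an unknown convolution error, and each direction supplies a single draw. Identification through non-normality goes back at least to Reiersøl (1950) and underlies independent component analysis (Comon 1994), where several linear combinations are observed jointly. For known directions, an algebraic condition similar to the one used below appears in Cuesta-Albertos et al. (2007).

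In unlinked regression, a constant coefficient is estimated from separate samples of responses and covariates; see Abid et al. (2017), Azadkia and Balabdaoui (2024) and Balabdaoui et al. (2025). Balabdaoui and Chen (2026) add a matched sample, and Risebrow and Berrett (2026) give minimax theory for linear regression with missing covariates. All these methods use observed covariates. In sparse functional data analysis, covariance estimation uses pairs of observations on the same subject (Yao et al. 2005; Hall et al. 2006; Descary and Panaretos 2019).

The paper obtains four results, all under the independence assumption above. First, it identifies the coefficient functions up to a constant matrix, among models of no larger dimension, without any covariate data and for an arbitrary error distribution. This requires a generic condition on finitely many cumulants and algebraically independent coefficient functions. Second, under additional rank, smoothness and moment conditions, it estimates these functions, up to the matrix, at the rate that is optimal with fully observed covariates. Third, for bounded variables it determines the local minimax rate with rare complete records and outliers. IPW does not attain this rate in general, and neither does any estimator when there are two or more elliptical covariates. Fourth, for uncontaminated responses and indices it gives Wald statistics that remain valid as $p\to0$, provided $p$ is large relative to the bandwidth and covariate outliers are sufficiently rare.

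Section 2 sets out the model and the estimators, Sect. 3 states the results, Sect. 4 gives examples and Sect. 5 concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, matrix or symmetric coefficient tensor, $\|\cdot\|_2$ is the norm of $L^2[0,1]$, and $\|\cdot\|_{TV}$ is the total variation norm. A form is a homogeneous polynomial, $DK$ is the Jacobian of $K$, and $A^+$ is the Moore–Penrose inverse of $A$.

## 2 The statistical model and estimators

Let
$$Y=\beta(U)+X^T\alpha(U)+e,\qquad U,\ X,\ e\ \text{ mutually independent}.\tag{1}$$
The index $U$ has a positive density $f$ on $[0,1]$, the function $\alpha:[0,1]\to\mathbb R^k$ is continuous, and $\Sigma=\operatorname{Var}(X)$ is nonsingular. Besides $\alpha$, a parameter of interest is the covariance function
$$\gamma(u,v)=\operatorname{Cov}\big(X^T\alpha(u),X^T\alpha(v)\big)=\alpha(u)^T\Sigma\,\alpha(v).$$

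Fix $J\ge3$ such that $X$ has $J$ finite moments. The $j$th cumulant $K_j(x)$ of $x^TX$ is a form of degree $j$ in $x$. Put $K=(K_2,\dots,K_J)^T$ and extend it to complex arguments. If $e$ has cumulants $d=(d_2,\dots,d_J)^T$, the conditional cumulants of $Y$ given $U=u$ are
$$\kappa(u)=K(\alpha(u))+d.\tag{2}$$
The left side is observable, whereas $K$, $\alpha$ and $d$ are all unknown. The following conditions will be used.

- **C1** $K$ is one-to-one on $\mathbb C^k$.
- **C2** No nonzero polynomial in $k$ variables vanishes on $\alpha([0,1])$.
- **C3** $DK(\alpha(u))$ has rank $k$ for every $u$. If $k\ge2$, the $k\times k$ minors of $DK$ have no nonconstant common factor.

Let $\delta$ indicate that $X$ is observed, and let $P$ be the law of $(Y,U,\delta,\delta X)$ under the model. The data are $2n$ independent records from a law $\widetilde P$ such that, for some $p,\varepsilon,\eta\in[0,1]$,
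$$\|\widetilde P_{YU}-P_{YU}\|_{TV}\le\varepsilon,\qquad \|\widetilde P_1-P_1\|_{TV}\le\eta p.\tag{3}$$
Here $P_{YU}$ is the marginal law of $(Y,U)$ and $P_1$ is the restriction of $P$ to $\{\delta=1\}$. Outliers that affect only the covariates, such as bad leverage points, correspond to $\varepsilon=0$. Huber contamination of a fraction $\varepsilon/2$ of the records corresponds to $\eta=\varepsilon/p$.

Estimation uses the following assumptions, with known constants $M\ge2$ and $s>0$.

- **A1** $1/M\le f\le M$, and $\beta$ and $\alpha$ have Hölder norms of order $s$ at most $M$.
- **A2** $Ee=0$ and $\Sigma\succeq I/M$. Either (a) $\|X\|$ and $|e|$ are bounded by $M$, or (b) their $L^{2J}$ norms are bounded by $M$ and $\varepsilon=\eta=0$.
- **A3** $\Pr(\delta=1\mid Y,X,U)=\pi(X,U)$ for an unknown function with $p\le\pi\le Mp$.

Assumption A3 requires no smoothness of $\pi$, allows $\pi$ to depend on the missing values, and allows $p=0$.

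For $\theta=(Q_3,\dots,Q_J,d)$, with $Q_j$ a real form of degree $j$, define
$$F_\theta(z)=\big(\|z\|^2,Q_3(z),\dots,Q_J(z)\big)^T+d.$$
Then (2) reads $\kappa(u)=F_{\theta_0}(a(u))$, where $a(u)=\Sigma^{1/2}\alpha(u)$ and $\theta_0$ has $Q_j(z)=K_j(\Sigma^{-1/2}z)$. Under A1 and A2, $\|\theta_0\|$ and $\|a(u)\|$ are bounded by a constant $R$ that depends only on $M$, $k$ and $J$.

Put $T=M^2+2M$. Let $\psi$ be the Huber function $\max(-T,\min(T,\cdot))$ under A2(a), and the identity under A2(b). Put
$$h=\max\{n^{-1/(2s+1)},\varepsilon^{1/(s+1)}\},\qquad r_n=h^s .$$
The estimators, for which $k$ is known, are computed in three steps.

*Step 1.* Using the first $n$ records, estimate $m_j(u)=E(Y^j\mid U=u)$ for $j\le J$ by local polynomial regression of $\psi(Y_i)^j$ on $U_i$. Use degree $\ell=\lceil s\rceil-1$ and the uniform kernel on $[u-h,u+h]$. Truncate the estimates $\widehat m_j(u)$ to $[-T^j,T^j]$ and convert them to cumulants $\widehat\kappa(u)$.

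*Step 2.* Compute
$$\widehat\theta\in\arg\min_{\|\theta\|\le R}\int_0^1\min_{\|z\|\le R}\|F_\theta(z)-\widehat\kappa(u)\|^2du,\qquad \widehat a(u)\in\arg\min_{\|z\|\le R}\|F_{\widehat\theta}(z)-\widehat\kappa(u)\|,$$
and set $\widehat\gamma(u,v)=\widehat a(u)^T\widehat a(v)$. No covariate has been used so far.

*Step 3.* If $p>0$, let $X_i^*=(1,X_i^T)^T$, where under A2(a) $X_i$ is first projected on the ball of radius $M$. Let $\widehat A$ minimize, over $(k+1)\times k$ matrices,
$$\sum_{i=n+1}^{2n}\delta_i\big\{\psi(Y_i)-\widehat m_1(U_i)-X_i^{*T}A\,\widehat a(U_i)\big\}^2 .$$
With $\widehat A_1$ the last $k$ rows of $\widehat A$, the estimator $\widehat\alpha(u)$ is the projection of $\widehat A_1\widehat a(u)$ on the ball of radius $M$.

All minimizers are chosen measurably. The selection probability is never estimated.

## 3 Asymptotic results

### 3.1 Identification

**Theorem 1** *Let (1), C1 and C2 hold, with an arbitrary error distribution. Consider a second model $Y'=\beta'(U)+X'^T\alpha'(U)+e'$, where $U,X',e'$ are independent, $\beta'$ and $\alpha'$ are measurable, and $X'$ has $k'\le k$ components with $J$ finite moments. If $(Y',U)$ and $(Y,U)$ have the same distribution, then $k'=k$ and there is an invertible matrix $B$ such that*
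$$\alpha(u)=B\alpha'(u)\ \text{ for almost every }u,\qquad \operatorname{Var}(X')=B^T\Sigma B .$$
*In particular, $\gamma$ is identified. If $X$ and $X'$ have moment generating functions that are finite near the origin, then $X'-EX'$ is distributed as $B^T(X-EX)$.*

Conditions C1 and C2 are not imposed on the second model. The matrix $B$ cannot be removed, since a linear change of the covariates leaves $(Y,U)$ unchanged. The next proposition shows that the conditions are generic.

**Proposition 1** *(i) Let $J\ge2k+1$ and fix a positive definite $K_2$. For all $(K_3,\dots,K_J)$ outside a proper algebraic subset, C1 holds and $DK$ has rank $k$ on $\mathbb C^k\setminus\{0\}$. For such $K$, C3 holds whenever $\alpha(u)\neq0$ for all $u$. Distributions with such cumulants are dense in total variation among those with $J$ finite moments.*

*(ii) If $\alpha$ is continuous and $\lambda_1,\dots,\lambda_k$ are rationally independent real numbers, then $\alpha(u)+t(\exp(\lambda_1u),\dots,\exp(\lambda_ku))^T$ satisfies C2 for all but countably many $t$.*

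**Remark 1** Neither C1, C2 nor the independence of $X$ and $U$ can simply be deleted.

- If $X$ is spherical, $\alpha(u)$ can be rotated separately at each $u$.
- If $\|\alpha(u)\|=1$ for all $u$, adding an independent $N(0,I)$ vector to $X$ has the same effect on $(Y,U)$ as adding an independent $N(0,1)$ variable to $e$, but it changes $\gamma$.
- If the law of $X$ may depend freely on $U$, the matrix $B$ may depend on $u$. Dependence through a location shift alone is harmless in Theorem 1, because it is absorbed by $\beta$.

### 3.2 Estimation

Fix a reference model, with covariates $X^\circ$, cumulant map $K^\circ$ and coefficients $\alpha^\circ$, that satisfies A1 and A2 with $M/2$ in place of $M$. Let $\mathcal P(\rho)$ consist of all models and recorded laws that satisfy (1), (3), A1–A3 and
$$\|K-K^\circ\|\le\rho,\qquad \sup_u\|\alpha(u)-\alpha^\circ(u)\|\le\rho .$$
The radius $\rho$ does not shrink with $n$. The constants below do not depend on $n$, $p$, $\varepsilon$ or $\eta$.

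**Theorem 2** *Let the reference model satisfy C1–C3. There are $\rho>0$ and $C<\infty$ such that the following bounds hold throughout $\mathcal P(\rho)$, for all $u,v\in[0,1]$.*

*(i) For every $p\ge0$, and a random orthogonal matrix $O$ that does not depend on $u$,*
$$E\|O\widehat a(u)-\Sigma^{1/2}\alpha(u)\|^2\le Cr_n^2,\qquad E|\widehat\gamma(u,v)-\gamma(u,v)|^2\le Cr_n^2 .$$

*(ii) For $p>0$,*
$$E\|\widehat\alpha(u)-\alpha(u)\|^2\le C\Big\{n^{-2s/(2s+1)}+\varepsilon^{2s/(s+1)}+\frac1{np}+\eta^2\Big\}.\tag{4}$$

The estimators do not use the reference model. Condition C2 is required only of $\alpha^\circ$, so the class also contains polynomial coefficient functions. The next theorem shows that every term in (4) is necessary.

**Theorem 3** *Let $\alpha^\circ$ vanish nowhere, let $\rho>0$ and $\varepsilon\le\eta$, and fix $u,v\in[0,1]$. For some $c>0$, the maximal mean squared errors over $\mathcal P(\rho)$ satisfy the following bounds.*

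*(i) Every estimator of $\gamma(u,v)$ has maximal error at least $cr_n^2$. If $np\ge1$, every estimator of $\alpha(u)$ has maximal error at least $c\{r_n^2+(np)^{-1}+\eta^2\}$.*

*(ii) If $np\ge1$, every estimator of $\alpha(u)$ that depends only on the variables $(U_i,\delta_i,\delta_iX_i,\delta_iY_i)$ has maximal error at least*
$$c\big\{(np)^{-2s/(2s+1)}+\eta^{2s/(s+1)}\big\}.\tag{5}$$

*(iii) If $np\ge1$, $k\ge2$ and $X^\circ$ is elliptical, then (5) applies to every estimator of $\alpha(u)$.*

**Remark 2** Part (ii) covers the IPW estimators of Bravo (2019) in this model, for any loss function, leverage weights and bandwidth. Missing and outlying covariates thus have a nonparametric cost for these estimators, but only a parametric cost in (4). For example, with $s=2$, $p=n^{-1/5}$ and no outliers, $\widehat\alpha$ has the full-data rate $n^{-2/5}$, whereas IPW cannot improve on $n^{-8/25}$. The exponent $s/(s+1)$ is familiar from contaminated density estimation (Liu and Gao 2019).

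**Remark 3** If $k\ge2$ and the covariates are mutually independent, column $i$ of $DK(x)$ is divisible by $x_i$. Condition C3 then fails, although C1 can hold (Sect. 4.2). At a fixed model that satisfies A1, A2, C1 and C2, the estimator $\widehat\gamma$ is still consistent as $r_n\to0$, but no rate is claimed.

For the estimators that use no covariates, the boundedness and moment conditions on the error can be removed at a logarithmic cost.

**Proposition 2** *Replace A2 by $\Sigma\succeq I/M$, $E\exp(\|X\|/M)\le M$ and $\Pr(|e|>M)\le1/8$. Step 1 can be modified so that Theorem 2(i) holds for all $\varepsilon$ and $n\ge2$, with $r_n(\log n)^{2J}$ in place of $r_n$.*

### 3.3 Inference

Let $\widetilde\kappa$ be computed as in Step 1 with a smaller bandwidth $g$, and define the one-step estimator
$$\widetilde\alpha(u)=\widehat\alpha(u)+\widehat H(u)\big\{\widetilde\kappa(u)-F_{\widehat\theta}(\widehat a(u))\big\},\qquad \widehat H(u)=\widehat A_1\big[DF_{\widehat\theta}(\widehat a(u))\big]^+ .$$
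Let $\Omega(u)$ be the asymptotic covariance matrix of the sample cumulants of orders $2,\dots,J$ under the law of $Y$ given $U=u$. It is a polynomial in the first $2J$ conditional moments. Put $w(t)=(1,t,\dots,t^\ell)^T$, let $\nu$ be the first diagonal entry of $(\int_{-1}^1ww^T)^{-1}$, and set
$$V(u)=\frac{\nu}{f(u)}H(u)\Omega(u)H(u)^T,\qquad H(u)=[DK(\alpha(u))]^+ .$$
The estimator $\widehat V(u)$ uses $\widehat H(u)$, together with the moments and the density estimate computed from the first $n$ records in the window $[u-g,u+g]$. For a $q\times k$ matrix $L$ of rank $q$, the Wald statistic for the hypothesis $L\alpha(u)=\lambda_n(u)$ is
$$W(u)=ng\,\{L\widetilde\alpha(u)-\lambda_n(u)\}^T\{L\widehat V(u)L^T\}^{-1}\{L\widetilde\alpha(u)-\lambda_n(u)\}.$$

**Theorem 4** *Fix a model (1) that satisfies A1, A2 and C1–C3. Let $\varepsilon=0$, and let $\pi$, $p$ and $\eta$ vary with $n$ subject to A3 and (3). Let $u_1,\dots,u_m$ be distinct interior points at which $f$ is continuous and the conditional law of $Y$ has more than $J$ support points. Suppose that*
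$$ng\to\infty,\qquad ng^{2s+1}\to0,\qquad g/p\to0,\qquad ng\eta^2\to0 .$$
*Then the vectors $(ng)^{1/2}\{\widetilde\alpha(u_l)-\alpha(u_l)\}$ converge jointly to independent $N(0,V(u_l))$ vectors.*

*If $(ng)^{1/2}\{L\alpha(u_l)-\lambda_n(u_l)\}\to\omega_l$ for each $l$, the statistics $W(u_l)$ converge jointly to independent chi-squared variables with $q$ degrees of freedom and noncentrality parameters $\omega_l^T\{LV(u_l)L^T\}^{-1}\omega_l$. If the drift at $u_l$ diverges in norm, $W(u_l)\to\infty$ in probability.*

The selection probability does not appear in $V$. Under the null hypothesis, $\max_lW(u_l)$ has the same distribution-free limit as the corresponding statistic of Bravo (2019).

## 4 Examples

### 4.1 One skewed covariate

Let $k=1$ and $J=3$, and let $X$ have unit variance and third cumulant $\mu_3\ne0$. Conditions C1–C3 hold whenever $\alpha$ is nonconstant and nowhere zero. Equation (2) gives
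$$\{\kappa_3(u)-d_3\}^2=\mu_3^2\{\kappa_2(u)-d_2\}^3 .$$
The conditional variance and third cumulant therefore trace an arc of a cubic with a cusp at $(d_2,d_3)$. The arc determines the cusp, and hence $\alpha$ up to one sign.

### 4.2 Covariates with a common component

Let $k\ge2$ and $J=2k+3$. Let $\xi$ have nonzero cumulants of orders $2,\dots,J$, as exponential and Poisson variables do, and as a Bernoulli variable with a small mean does. Let $\xi_0,\dots,\xi_k$ be independent, with $\xi_l$ the sum of $2^l$ independent copies of $\xi$. Put $X_i=\xi_i+2\xi_0$, and for $x\in\mathbb C^k$ write $x_0=2(x_1+\dots+x_k)$.

**Proposition 3** *These covariates satisfy C1. They satisfy C3 if no $\alpha(u)$ lies on two of the hyperplanes $\{x_l=0\}$ and $\{x_l=x_{l'}\}$, where $l\neq l'$ range over $0,\dots,k$. The independent covariates $(\xi_1,\dots,\xi_k)$ also satisfy C1.*

For $k=2$ the restriction says only that $\alpha(u)\ne0$. Thus $\alpha(u)=(1+u,\exp u)^T$ satisfies all three conditions.

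### 4.3 Longitudinal data with one visit

Suppose that subject $i$ has trajectory $\beta(\cdot)+X_i^T\alpha(\cdot)$, with latent scores $X_i$ and unknown basis functions $\alpha$. Suppose also that only one noisy measurement is available, taken at an independent time $U_i$. This is (1) with $p=0$, and $\gamma$ is the covariance function of the trajectories.

Under C1 and C2, Theorem 1 identifies $\gamma$ within the models of rank at most $k$, although no subject is seen twice. Under the assumptions of Theorem 2 and without outliers, $\gamma$ is estimated at the one-dimensional rate $n^{-s/(2s+1)}$.

## 5 Conclusions

This paper has shown that, in a linear varying coefficient model with independent index, covariates and error, the responses generically determine the coefficient functions up to a constant matrix. Under C1–C3 and A1–A3, missing and outlying covariates add only parametric terms to the minimax rate.

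The results are theoretical. Step 2 is a nonconvex problem, the bandwidth uses $s$ and $\varepsilon$, and the constants can be large because high-order cumulants are involved. The optimal rate when C1 and C2 hold but C3 fails remains open.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Identification

**Lemma 1** *Let $K$ consist of real forms of degrees $2,\dots,J$ that satisfy C1, with $K_2$ positive definite. Let $K'$ consist of real forms of the same degrees in $k'\le k$ variables. Suppose that real vectors $a(u)$, $b(u)$ and $d$ satisfy $K(a(u))=K'(b(u))+d$ for all $u$ in some set, and that no nonzero polynomial vanishes at all the points $a(u)$. Then $k'=k$, $d=0$, and there is an invertible $B$ with $K'=K\circ B$ and $a(u)=Bb(u)$.*

*Proof* Let $x$ and $y$ be vectors of $k$ and $k'$ indeterminates. Write $\mathbb R[K]$ for the algebra generated by the $K_j(x)$, and $\mathbb R(K)$ for its field of fractions. Condition C1 has two consequences.

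First, each $x_i$ is integral over $\mathbb R[K]$. Indeed, the origin is the only common complex zero of the $K_j$. By the Nullstellensatz, every monomial of sufficiently large degree equals $\sum_jq_jK_j$, with real forms $q_j$ of lower degree. By induction on the degree, $\mathbb R[x]$ is a finitely generated $\mathbb R[K]$-module, and so it is integral over $\mathbb R[K]$.

Second, $\mathbb R(K)=\mathbb R(x)$. For a dominant map of irreducible complex varieties with finite general fibre, the degree of the function field extension equals the number of points in a general fibre (Harris 1992, Proposition 7.16). Hence $x_iq(K)=q'(K)$ for complex polynomials $q,q'$ with $q(K)\ne0$. Taking real or imaginary parts of the coefficients gives such an identity over $\mathbb R$.

Put $G(y)=K'(y)+d$. If a polynomial $q$ satisfies $q(G)=0$, then $q(K(a(u)))=0$ for all $u$, so $q(K)=0$. Thus $G_j\mapsto K_j$ defines a surjective homomorphism $\mathbb R[G]\to\mathbb R[K]$. Choose $k$ algebraically independent components $K_I$ of $K$. The components $G_I$ are then algebraically independent. Hence $k'=k$, and $G_I$ is a transcendence basis of $\mathbb R(y)$.

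The homomorphism is also injective. If $q(G)\neq0$, there is a relation $\sum_rq_r(G_I)q(G)^r=0$ with $q_0\ne0$. If also $q(K)=0$, the image of this relation is $q_0(K_I)=0$, which is impossible.

The inverse isomorphism extends to an embedding of $\mathbb R(K)=\mathbb R(x)$ in $\mathbb R(y)$. Let $\Phi_i$ be the image of $x_i$. It is integral over $\mathbb R[y]$, which is integrally closed, so $\Phi_i$ is a polynomial. By construction $K(\Phi(y))=G(y)$.

Since $K_2$ is positive definite, $K_2(\Phi)$ has degree $2\max_i\deg\Phi_i$. Therefore $\Phi(y)=By+b_0$. The matrix $B$ is invertible because the $\Phi_i$ are algebraically independent. As $G_2$ has no linear term, $b_0=0$. It follows that $d=0$ and $K'=K\circ B$. Finally, $K(a(u))=K(Bb(u))$ and C1 give $a(u)=Bb(u)$. ∎

*Proof of Theorem 1* Write $\varphi$ for characteristic functions. For $u$ in a set $\mathcal U$ of full measure the two conditional laws agree, so for $t$ near zero
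$$it\{\beta(u)-\beta'(u)\}+\log\varphi_X(t\alpha(u))-\log\varphi_{X'}(t\alpha'(u))=\log\varphi_{e'}(t)-\log\varphi_e(t).$$
The left side is $J$ times differentiable and the right side does not depend on $u$. Differentiating at zero shows that $K(\alpha(u))-K'(\alpha'(u))$ is constant on $\mathcal U$, where $K'$ is the cumulant map of $X'$. By continuity and C2, no nonzero polynomial vanishes on $\alpha(\mathcal U)$. Lemma 1 gives the first assertions.

If all moments exist, the same argument shows that $K_j-K_j'\circ B^{-1}$ is constant on $\alpha(\mathcal U)$ for every $j\ge2$. By C2 it is a constant polynomial, and by homogeneity it is zero. So $X'-EX'$ and $B^T(X-EX)$ have the same cumulants, which determine the law under the stated condition. ∎

*Proof of Proposition 1* (i) Allow complex coefficients in $K_3,\dots,K_J$. Suppose that each point of a variety of dimension less than $r$ imposes at least $r$ independent linear conditions on these coefficients, depending algebraically on the point. By counting dimensions, the coefficients that satisfy the conditions of some point lie in a proper algebraic subset. This is applied to three kinds of failure.

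*Failure of injectivity at a general pair.* Suppose $K(x)=K(x')$, where $x'\neq\zeta x$ for every root of unity $\zeta$ of order at most $J$. Up to a common scalar, the pairs with $K_2(x)=K_2(x')$ form a set of dimension at most $2k-2$. For each $j\le J$, some form of degree $j$ separates $x$ from $x'$. Otherwise $\prod_{\zeta^j=1}\lambda(x'-\zeta x)=0$ for all linear forms $\lambda$, which forces $x'=\zeta x$. There are thus $J-2\ge2k-1$ independent conditions.

*Failure of injectivity at a proportional pair.* Suppose $K(x)=K(\zeta x)$, with $x\ne0$ and $\zeta\ne1$ one of these roots. Then $K_j(x)=0$ whenever $\zeta^j\ne1$. If $\zeta=-1$, the degrees $3,5,\dots,2k+1$ give $k$ conditions, while $x$ ranges over a projective space of dimension $k-1$. Otherwise $K_2(x)=0$, which is impossible for $k=1$ and leaves dimension $k-2$ for $k\geq2$. Each of the $k-1$ pairs of degrees $(4,5),\dots,(2k,2k+1)$ then gives at least one condition.

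*Failure of the rank condition.* Suppose $DK(x)v=0$ with $x,v\ne0$. Up to separate scalars, these pairs have dimension $2k-2$. Each degree $j\geq3$ gives a nontrivial condition, as is seen from $K_j=\lambda^j$ with $\lambda(x)\lambda(v)\neq0$. There are again $J-2$ conditions.

A proper complex algebraic subset meets the real coefficients in a proper algebraic subset. Outside it, the minors of $DK$ vanish together only at the origin, so for $k\ge2$ they have no common factor.

For density, mix the law of $X$, with an arbitrarily small weight, with a density proportional to $1+q$ on the unit ball. Here $q$ is a small polynomial of degree at most $J$ with integral zero. The linear map from such polynomials to their moments of orders $1,\dots,J$ is bijective. So the moments of the mixture, and hence its cumulants, fill an open set, which contains points of the required kind.

(ii) For each $r$, the Gram determinant in $L^2[0,1]$ of the monomials of degree at most $r$ in the perturbed curve is a polynomial in $t$. Its leading coefficient is the Gram determinant of distinct exponentials, which is positive. It therefore has finitely many roots. ∎

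### A.2 Stability

Let $Q^\circ$ and $a^\circ$ be $K^\circ$ and $\alpha^\circ$ in standardized coordinates, so that $Q_2^\circ(z)=\|z\|^2$. Standardization is continuous and preserves C1–C3. Orthogonal matrices act linearly and isometrically on $\theta$ through $F_{O\theta}(z)=F_\theta(O^Tz)$. Write $S_\tau=F_{\theta+\tau}-F_\theta$, which does not depend on $\theta$. Its component of index 2 is a constant, and its component of index $j\geq3$ is a form of degree $j$ plus a constant.

**Lemma 2** *Assume C1–C3. If $S_\tau(a^\circ(u))$ lies in the column space of $DQ^\circ(a^\circ(u))$ for almost every $u$, then $S_\tau(z)=DQ^\circ(z)Nz$ for an antisymmetric matrix $N$.*

*Proof* All minors of order $k+1$ of $[DQ^\circ,S_\tau]$ vanish along $a^\circ$, so by C2 they vanish identically. Hence $S_\tau=DQ^\circ v$ for a vector $v$ of rational functions.

Let $k\ge2$. By Cramer's rule, the reduced denominator of each $v_i$ divides every $k\times k$ minor of $DQ^\circ$. By C3, $v$ is polynomial. Write $v=\sum_rv^{(r)}$, with $v^{(r)}$ homogeneous of degree $r$. Component $j$ of $DQ^\circ v^{(r)}$ has degree $j-1+r\ge1$. Comparing degrees shows that the constants in $S_\tau$ vanish and that $DQ^\circ v^{(r)}=0$ for $r\ne1$. Thus $v=Nz$, and the component of index 2 gives $z^TNz=0$.

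Let $k=1$. Then $v=b/(2z)$ for a constant $b$. By C1, $Q_j^\circ\neq0$ for some $j\ge3$, and component $j$ of $S_\tau$ is a nonzero constant times $bz^{j-2}$. Since $0<j-2<j$, this forces $b=0$, and so $S_\tau=0$. ∎

**Lemma 3** *Let the reference model satisfy C1–C3. There are $\rho$ and $C$ with the following property. Let $\kappa=F_{\theta_0}(a)$ come from $(K,\alpha)$ within $\rho$ of $(K^\circ,\alpha^\circ)$, with any $d$ such that $\|\theta_0\|\le R$. Then, for $\|\theta\|\le R$, $\|z\|\le R$, orthogonal $O$ and all $u$,*
$$\|Oz-a(u)\|\le C\{\|F_\theta(z)-\kappa(u)\|+\|O\theta-\theta_0\|\}.\tag{6}$$
*Moreover, for every measurable function $b$ bounded in norm by $R$,*
$$\min_O\|O\theta-\theta_0\|\le C\|F_\theta(b)-\kappa\|_2 .\tag{7}$$

*Proof* For small $\rho$,
$$\|F_{\theta_0}(z)-F_{\theta_0}(a(u))\|\ge c\|z-a(u)\|\qquad(\|z\|\le R).$$
Otherwise, take a sequence of counterexamples with $\rho,c\to0$, along which $z$, $u$ and the direction of $z-a(u)$ converge. By C1 the limit of $z$ is $a^\circ(u)$. The limiting direction then lies in the kernel of $DQ^\circ(a^\circ(u))$, contrary to C3. Since $F_\theta(z)=F_{O\theta}(Oz)$,
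$$\|F_{\theta_0}(Oz)-\kappa(u)\|\le\|F_\theta(z)-\kappa(u)\|+C\|O\theta-\theta_0\|,\tag{8}$$
and (6) follows.

Suppose that (7) fails for all $\rho$ and $C$. There are then $\theta_{0i}\to\theta^\circ$, where $\theta^\circ$ has the forms $Q^\circ$, functions $a_i\to a^\circ$ uniformly, and pairs $(\theta_i,b_i)$ such that
$$t_i=\min_O\|O\theta_i-\theta_{0i}\|>0,\qquad \|F_{\theta_i}(b_i)-F_{\theta_{0i}}(a_i)\|_2=o(t_i).\tag{9}$$
Rotate $(\theta_i,b_i)$ so that the minimum is attained at $O=I$. Pass to a subsequence along which $\theta_i\to\theta'$ and $\tau_i=(\theta_i-\theta_{0i})/t_i\to\tau$, where $\|\tau\|=1$.

The $t_i$ are bounded, so the norm in (9) tends to zero. The distance from $F_{\theta^\circ}(a^\circ(u))$ to the compact set $F_{\theta'}(\{\|z\|\le R\})$ is therefore zero for almost every $u$, and by continuity for every $u$. Lemma 1 applies, and its matrix is orthogonal because both quadratic forms equal $\|z\|^2$. So $\theta'$ lies in the orbit of $\theta^\circ$. Consequently $t_i\to0$ and $\theta_i\to\theta^\circ$.

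By (6) and (9), $v_i=(b_i-a_i)/t_i$ is bounded in $L^2$. Taylor's formula gives
$$t_i^{-1}\{F_{\theta_i}(b_i)-F_{\theta_{0i}}(a_i)\}=DF_{\theta_i}(a_i)v_i+S_{\tau_i}(a_i)+O(t_i\|v_i\|^2).$$
Hence $DQ^\circ(a^\circ)v_i+S_\tau(a^\circ)\to0$ in $L^1$. The distance from $S_\tau(a^\circ(u))$ to the column space of $DQ^\circ(a^\circ(u))$ thus vanishes almost everywhere. By Lemma 2, $\tau=-N\cdot\theta^\circ$ for an antisymmetric $N$, where $N\cdot\theta$ denotes the derivative of $\exp(tN)\theta$ at $t=0$.

On the other hand, optimality of $O=I$ gives $\langle\tau_i,N\cdot\theta_i\rangle=0$. In the limit $\|\tau\|^2=0$, a contradiction. ∎

### A.3 Estimation

**Lemma 4** *Assume A1 and (3). Suppose that $m(u)=E\{G(Y)\mid U=u\}$, computed under the model, has Hölder norm of order $s$ at most $C$. Suppose also that either $|G|\le C$, or $\varepsilon=0$ and $E\{G(Y)^2\mid U\}\le C$. Then the local polynomial fit of Step 1, applied to $G(Y_i)$, satisfies $E\min\{|\widehat m(u)-m(u)|^2,1\}\le Cr_n^2$ for all $u$.*

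*Proof* Put $w_i=w((U_i-u)/h)1\{|U_i-u|\le h\}$, and let $m_u$ be the Taylor polynomial of $m$ at $u$ of degree $\ell$. Define
$$\Gamma=\frac1{nh}\sum_{i\le n}w_iw_i^T,\qquad \Xi=\frac1{nh}\sum_{i\le n}w_i\{G(Y_i)-m_u(U_i)\}.$$
When $\Gamma$ is invertible, $\widehat m(u)-m(u)$ is the first entry of $\Gamma^{-1}\Xi$.

Under the model, $E\Gamma\succeq cI$ and $\|E\Xi\|\le Ch^s$. Outliers change both expectations by at most $C\varepsilon/h\le Cr_n$. All entries have variance at most $C(h+\varepsilon)/(nh^2)\le Cr_n^2$.

The claim is trivial unless $r_n$ is small. In that case Chebyshev's inequality gives $\Gamma\succeq cI/2$ outside an event of probability at most $Cr_n^2$. Since $E\|\Xi\|^2\le Cr_n^2$, the result follows. ∎

*Proof of Theorem 2* (i) Under the model $\psi(Y)=Y$ and $|m_j|\le T^j$. Each $m_j$ is a polynomial in $(\beta,\alpha)$ with bounded coefficients, so its Hölder norm is bounded. Cumulants are Lipschitz functions of bounded moments. Lemma 4 therefore gives
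$$\sup_uE\big\{\|\widehat\kappa(u)-\kappa(u)\|^2+|\widehat m_1(u)-m_1(u)|^2\big\}\le Cr_n^2 .\tag{10}$$
Since $(\theta_0,a)$ is feasible in Step 2, $\|F_{\widehat\theta}(\widehat a)-\kappa\|_2\le2\|\widehat\kappa-\kappa\|_2$. Let $O$ minimize $\|O\widehat\theta-\theta_0\|$. By (7),
$$\|O\widehat\theta-\theta_0\|\le C\|\widehat\kappa-\kappa\|_2 .\tag{11}$$
Comparing $\widehat a(u)$ with the feasible point $O^Ta(u)$ gives
$$\|F_{\widehat\theta}(\widehat a(u))-\kappa(u)\|\le2\|\widehat\kappa(u)-\kappa(u)\|+C\|O\widehat\theta-\theta_0\|.\tag{12}$$
Now (6) and (10)–(12) give the bound for $\widehat a$. The bound for $\widehat\gamma$ follows because $\gamma(u,v)=a(u)^Ta(v)$ and all the vectors are bounded by $R$.

(ii) Condition on the first $n$ records. Put $b=O^Ta$ and $A_1=\Sigma^{-1/2}O$. Let $A$ be the matrix with first row $-(EX)^TA_1$ and remaining rows $A_1$. Then $\alpha=A_1b$, and under the model
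$$Y-m_1(U)=X^{*T}Ab(U)+e .$$
Put $\Delta=\|\widehat a-b\|_2+\|\widehat m_1-m_1\|_2$ and $Z_i=X_i^*\otimes\widehat a(U_i)$, and define
$$\Gamma=\frac1{np}\sum_{i>n}\delta_iZ_iZ_i^T,\qquad \Xi=\frac1{np}\sum_{i>n}\delta_iZ_i\{\psi(Y_i)-\widehat m_1(U_i)-X_i^{*T}A\widehat a(U_i)\}.$$
When $\Gamma$ is invertible, the entries of $\widehat A-A$ are those of $\Gamma^{-1}\Xi$.

By C2, $\int a^\circ a^{\circ T}$ is positive definite, so $\int aa^T\succeq cI$ for small $\rho$. Under the model, A3 gives
$$E\Gamma\succeq E(X^*X^{*T})\otimes\int\widehat a\,\widehat a^Tf\succeq(c-C\Delta)I .$$
Also $\|E\Xi\|\le C\Delta$, because $e$ has mean zero and is independent of $(\delta,X,U)$. By (3) and the truncations, outliers change both expectations by at most $C\eta$. All entries have variance at most $C/(np)$. The argument of Lemma 4 gives, conditionally,
$$E\min\{\|\widehat A-A\|^2,1\}\le C\{\Delta^2+\eta^2+(np)^{-1}\}.\tag{13}$$
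Finally,
$$\|\widehat\alpha(u)-\alpha(u)\|\le C\min\{\|\widehat A-A\|,1\}+C\|\widehat a(u)-b(u)\|,$$
and $E\Delta^2\le Cr_n^2$. This proves (4). ∎

*Proof of the consistency in Remark 3* The compactness argument after (9) uses only C1 and C2. It shows that $\min_O\|O\widehat\theta-\theta_0\|\to0$ whenever $\|F_{\widehat\theta}(\widehat a)-\kappa\|_2\to0$. By (8), (10) and (12), $F_{\theta_0}(O\widehat a(u))\to F_{\theta_0}(a(u))$ in probability. A continuous injection on a compact ball has a continuous inverse, so $O\widehat a(u)\to a(u)$ in probability. ∎

*Proof of Theorem 3* The proof uses Le Cam's two-point bound (Tsybakov 2009, Chap. 2). If two admissible laws for one record have squared Hellinger distance at most a small multiple of $1/n$, then under one of them any estimator has mean squared error at least a constant times the squared distance between the targets. This includes the case of equal laws.

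Take $U$ uniform and $\pi\equiv p$. Let $\zeta_0,\dots,\zeta_k$ be independent, with a common symmetric, compactly supported density whose square root is Lipschitz. For a small fixed $\sigma>0$, take $e=\sigma\zeta_0$ and $X=X^\circ+\sigma(\zeta_1,\dots,\zeta_k)^T$. With coefficients $\alpha^\circ$, this model lies in $\mathcal P(\rho/2)$. Shifting $e$ by $t$ changes its law by at most $C|t|$, in both Hellinger distance and total variation.

*A local alternative.* Let $\phi$ be smooth and compactly supported, with $\phi(0)=1$. If $v\ne u$, take its support inside $(-|v-u|,|v-u|)$. For $0<b\le1$ and a small fixed $c_0$, put
$$\alpha'=\alpha^\circ+c_0b^s\phi((\cdot-u)/b)\,\alpha^\circ(v).$$
This model belongs to $\mathcal P(\rho)$, and both $\alpha(u)$ and $\gamma(u,v)$ change by at least $cb^s$. The two laws of $(Y,X,U)$ have squared Hellinger distance at most $Cc_0^2b^{2s+1}$ and total variation distance at most $Cc_0b^{s+1}$.

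*A global alternative.* For small $t>0$, replace $(X,\alpha^\circ)$ by $(X/(1+t),(1+t)\alpha^\circ)$. The law of $(Y,U)$ is unchanged, and $\alpha(u)$ moves by at least $ct$. Conditionally on $X^\circ$, the two covariate laws have squared Hellinger distance at most $Ct^2(1+\|X^\circ\|^2)$. Given $(X,U)$, the response is shifted by $tX^T\alpha^\circ(U)$. So the two laws of $(Y,X,U)$ are within $Ct$ in Hellinger distance, and hence in total variation. For the laws of one record, the squared Hellinger distance is at most $Cpt^2$ and the total variation distance is at most $Cpt$.

(i) The local alternative with $b=n^{-1/(2s+1)}$ gives the sampling term. With $b=\varepsilon^{1/(s+1)}$, the uncontaminated law of the first model satisfies (3) for the second, because $\varepsilon\le\eta$. These two choices give $cr_n^2$ for both targets. The global alternative with $t=c_0(np)^{-1/2}$ gives $c/(np)$. With $t=c_0\eta$ the two models again share an admissible recorded law, which gives $c\eta^2$.

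(ii) For the local alternative, the laws of $(U,\delta,\delta X,\delta Y)$ have squared Hellinger distance at most $Cc_0^2pb^{2s+1}$. Taking $b=(np)^{-1/(2s+1)}$ gives the first term of (5).

For the second term, take $b=\eta^{1/(s+1)}$. In both models replace the complete-record measure by the minimum $P_1\wedge P_1'$, and turn the excess into incomplete records by erasing $X$. The marginal laws of $(Y,U)$ are unchanged, so (3) holds. The two laws of $(U,\delta,\delta X,\delta Y)$ now coincide.

(iii) Take $X=X^\circ$, centered, and let $\alpha'(x)=\Sigma^{-1/2}O_x\Sigma^{1/2}\alpha^\circ(x)$. Here $O_x$ is the rotation through the angle $c_0b^s\phi((x-u)/b)$ in a fixed plane containing $\Sigma^{1/2}\alpha^\circ(u)$. This alternative obeys the same distance bounds as the local one, and it moves $\alpha(u)$ by at least $cb^s$. By ellipticity it leaves $P_{YU}$ unchanged. The incomplete-record measures therefore agree in both constructions of (ii), which now apply to the entire record. ∎

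*Proof of Proposition 2* Let $\varphi_u(t)=E(\exp(itY)\mid U=u)$. There is $t_0>0$, depending only on $M$, such that $|\varphi_u(t)-1|\le1/2$ for real $|t|\le t_0$, and such that
$$\chi_u(z)=iz\beta(u)+\log E\exp\{izX^T\alpha(u)\}$$
is analytic and uniformly bounded for $|z|\le2t_0$. On $[-t_0,t_0]$ the error distribution cancels:
$$\log\varphi_u-\log\varphi_0=\chi_u-\chi_0 .$$

The functions $u\mapsto\varphi_u(t)$ have uniformly bounded Hölder norms. Apply Lemma 4 to $\cos(tY)$ and $\sin(tY)$, and project the estimate on the disc $|z-1|\le1/2$. The result $\widehat\varphi_u(t)$ satisfies $E|\log\widehat\varphi_u(t)-\log\varphi_u(t)|^2\le Cr_n^2$.

Put $q=J+\lceil\log_2n\rceil$. By Markov's inequality, a polynomial $G$ of degree at most $q$ satisfies $|G^{(j)}(0)|\le(q^2/t_0)^j\sup_{[-t_0,t_0]}|G|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\Lambda_j$ on $[-t_0,t_0]$, of norm at most $(q^2/t_0)^j$, with $\int G\,d\Lambda_j=G^{(j)}(0)$ for these polynomials. Define
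$$\widehat\kappa_j(u)=\operatorname{Re}\Big[i^{-j}\int(\log\widehat\varphi_u-\log\widehat\varphi_0)\,d\Lambda_j\Big].$$
The Taylor polynomial of degree $q$ approximates $\chi_u-\chi_0$ within $C2^{-q}\le Cr_n$ on $[-t_0,t_0]$. By Minkowski's inequality, $\widehat\kappa(u)$ estimates $K(\alpha(u))-K(\alpha(0))$ with root mean squared error at most $Cq^{2J}r_n$. This target has the form (2) with the bounded vector $d=-K(\alpha(0))$. After enlarging $R$ if necessary, the proof of Theorem 2(i) applies. ∎

### A.4 Inference and the example

*Proof of Theorem 4* Use the true model as the reference model; the proof of Theorem 2 did not need the slack between $M/2$ and $M$. The bandwidth conditions give $ng\{r_n^2+(np)^{-1}+\eta^2\}\to0$. By (4) and (10)–(12), both $\widehat\alpha(u)-\alpha(u)$ and $F_{\widehat\theta}(\widehat a(u))-\kappa(u)$ are $o_p((ng)^{-1/2})$.

By (11), (13) and Theorem 2(i),
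$$DF_{\widehat\theta}(\widehat a(u))=DK(\alpha(u))A_1+o_p(1),\qquad \widehat A_1=A_1+o_p(1).$$
The matrices $A_1$ and $A_1^{-1}$ are bounded, and $DK(\alpha(u))$ has full column rank. Hence $\widehat H(u)\to H(u)$ in probability, and
$$\widetilde\alpha(u)-\alpha(u)=\{H(u)+o_p(1)\}\{\widetilde\kappa(u)-\kappa(u)\}+o_p((ng)^{-1/2}).$$

Use the representation in Lemma 4 with bandwidth $g$. The matrix $\Gamma$ converges to $f(u)\int_{-1}^1ww^T$, and the bias is $O(g^s)=o((ng)^{-1/2})$. The bound $|Y|\le C(1+\|X\|+|e|)$, whose right side is independent of $U$ and has $2J$ moments, verifies Lindeberg's condition. The windows around distinct points are eventually disjoint. By the delta method, the vectors $(ng)^{1/2}\{\widetilde\kappa(u_l)-\kappa(u_l)\}$ converge to independent $N(0,\nu\Omega(u_l)/f(u_l))$ vectors.

The same domination gives the law of large numbers for window moments up to order $2J$, so $\widehat V(u_l)$ is consistent. The support condition makes the conditional covariance matrix of $(Y,\dots,Y^J)$ nonsingular. The map from moments to cumulants has a unit triangular Jacobian, so $\Omega(u_l)$ and $V(u_l)$ are positive definite. The assertions about $W$ follow from Slutsky's theorem. ∎

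*Proof of Proposition 3* Here $K_j(x)$ is a nonzero multiple of $\sum_{l=0}^k2^lx_l^j$. Suppose that $K(x)=K(x')$. Consider the signed measure with masses $2^l$ at $x_l$ and $-2^l$ at $x_l'$. It has at most $2k+2$ atoms away from zero, and its moments of orders $2,\dots,2k+3$ vanish. By the Vandermonde determinant, it vanishes away from zero. Distinct subsets of $\{1,2,\dots,2^k\}$ have distinct sums, so $x_l=x_l'$ for all $l$. This proves C1. Omitting $l=0$ proves it for the independent covariates.

By the same determinant, $DK(x)v=0$ if and only if
$$\sum_{l:\,x_l=t}2^lv_l=0\quad\text{for every }t\ne0,$$
where $v_0=2(v_1+\dots+v_k)$. The listed hyperplanes are distinct. If $x$ lies on at most one of them, there are three cases.

- If no two $x_l$ coincide, at least $k$ of the $v_l$ vanish, and so $v=0$.
- If $x_i=x_j$ with $1\le i<j$, all other $v_l$ vanish. Then $v_i+v_j=0=2^iv_i+2^jv_j$, and so $v=0$.
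- If $x_i=x_0$ with $i\ge1$, all other $v_l$ vanish. Then $(2^i+2)v_i=0$, and so $v=0$.

The rank of $DK$ can thus drop only on finitely many subspaces of codimension two. A common factor of the minors would make it drop on a complex hypersurface, so there is none. This proves C3. ∎
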